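# A Hold-Out Proof of Continuous-Time Guarantees for Data-Driven Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the probabilistic guarantee of Rickard, Abate and Margellos for barrier certificates learned from time-discretised trajectories of a Lipschitz system. We give a short, self-contained proof with the same risk level and the same tightening. It uses the mean value theorem and one application of Markov's inequality to an average of hold-out tests. As in the original argument, the certificate must be unchanged when samples outside the compression set are deleted, and those samples must satisfy the tightened barrier conditions. Non-associativity and the absence of atoms are not needed. We also check the two requirements for the original synthesis procedure, provided its state constraints are evaluated exactly, its tightening is positive, and the samples that determine its stopping test are counted in the compression set. An example shows that, for general smooth certificates, the last proviso cannot be omitted.

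## I. Introduction

Barrier certificates establish that a dynamical system avoids an unsafe region [1]. When no model is available, a certificate can be fitted to observed trajectories, and one then asks how likely it is to be valid on a new one. Rickard, Abate and Margellos [2, Theorem 2] answer this question for continuous-time systems observed at finitely many instants. Their bound is expressed through the size of a *compression set*, a subsample that determines the certificate.

Their proof has three layers. A discretisation estimate reduces the claim to the discrete-time theorem of [3]. That theorem bounds the probability of violation by the probability that a new sample changes the compression set. The latter is controlled by a theorem of Campi and Garatti [4, Theorem 7], which carries most of the difficulty and is proved by duality for an optimisation problem over measures.

Elementary arguments for the last layer have since appeared. Berger [5] treats compression sets whose size is bounded in advance. For data-dependent size, the simplest proof we know is that of Paccagnan and Tirlea [6], who recover the one-sided bound [4, Theorem 4] from two families of inequalities on a triangular array of probabilities. This is the closest work to ours, and we compare the two in Section V.

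Here we instead train on part of the sample and test on the rest. The observation that a stable compression scheme passes every such test whose training part contains the compression set is due to Bousquet, Hanneke, Moran and Zhivotovskiy [7], who combine it with a union bound. A related identity for deleting one sample appears in [8, Eq. (8)]. We weight each test by the reciprocal of its probability of success, and then average. Averaging such variables and applying Markov's inequality is standard in work on e-values and sample splitting [9], [10]. Our observation is that this average produces exactly the first sum in the equation that defines the risk level.

The contributions are the following:

- We prove the guarantee of [2, Theorem 2] in three short steps, without invoking any generalisation theorem. We use only the regularity conditions of [2] and two properties of the algorithm on which the original proof also rests (Assumption 2).
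- We verify these properties for the procedure of [2], with exact state constraints and positive tightening. This requires a correction to how its compression set is recorded, and we show by example why.

*Notation.* We write $[N]=\{1,\dots,N\}$, and $B\models\psi$ when the function $B$ satisfies the condition $\psi$. Subsamples are identified by their indices. As in [2], all events and random variables considered are taken to be measurable.

## II. Safety and Barrier Certificates

Let $X\subseteq\mathbb R^n$ be a bounded state space with disjoint nonempty subsets $X_I$ (initial) and $X_U$ (unsafe). A trajectory $\xi=\{x(t)\}_{t\in[0,T]}$ is a solution in $X$ of $\dot x=f(x)$ with $x(0)\in X_I$. Its discretisation $\tilde\xi$ lists the states at times $0=t_0<\dots<t_M=T$. Put $\bar t=\max_j(t_j-t_{j-1})$.

**Assumption 1 (Regularity).** On $X$, the field $f$ is $\mathcal L_f$-Lipschitz and $\|f\|\le\mathcal M_f$. Each candidate certificate $B\colon\mathbb R^n\to\mathbb R$ is differentiable, and on $X$ its gradient is $\mathcal L_B$-Lipschitz with $\|\nabla B\|\le\mathcal M_B$. The last two constants may depend on $B$.

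Set $\gamma(B)=\frac1T\big(\inf_{X_U}B-\sup_{X_I}B\big)$. The barrier conditions of [2] are

$$
\begin{aligned}
\psi^s&:\quad B\le0\text{ on }X_I\ \text{ and }\ B>0\text{ on }X_U,\\
\psi^\Delta(\xi)&:\quad \tfrac{\mathrm d}{\mathrm dt}B(x(t))<\gamma(B)\ \text{ for all }t\in[0,T].
\end{aligned}
$$

We say that $B$ *certifies* $\xi$ if $B\models\psi^s\wedge\psi^\Delta(\xi)$. A certified trajectory avoids $X_U$. Indeed, $\gamma(B)\ge0$, so for $0<t\le T$ we have $B(x(t))<\sup_{X_I}B+T\gamma(B)=\inf_{X_U}B$.

Since only $\tilde\xi$ is observed, training uses the tightened condition

$$
\psi^\Delta_d(\tilde\xi):\quad \max_{1\le j\le M}\frac{B(x(t_j))-B(x(t_{j-1}))}{t_j-t_{j-1}}<\gamma(B)-d,\tag{1}
$$

where

$$
d=\bar t\,\mathcal M_f(\mathcal M_B\mathcal L_f+\mathcal M_f\mathcal L_B).\tag{2}
$$

When $d>0$ we also allow equality in (1), as the exit test of [2, Algorithm 2] does.

## III. Data-Driven Certificates

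Let $\xi^1,\dots,\xi^N$ be independent trajectories with common law $\mathbb P$. The *risk* of $B$ is the continuous-time violation probability

$$
V(B)=\mathbb P\{\xi: B\not\models\psi^s\wedge\psi^\Delta(\xi)\}.
$$

### A. Compression Sets

Fix an algorithm $\mathcal A$. For $J\subseteq[N]$, let $B_J=\mathcal A(\{\tilde\xi^i\}_{i\in J})$, with $B_J\equiv0$ if the algorithm returns nothing on that input. On the full sample, the algorithm returns a certificate $B_N:=B_{[N]}$ and a set $\mathcal C_N\subseteq[N]$ of cardinality $C_N$.

**Assumption 2 (Stable, Feasible Compression).** Almost surely:

- (a) $B_J=B_N$ whenever $\mathcal C_N\subseteq J\subseteq[N]$;
- (b) $B_N\models\psi^s\wedge\psi^\Delta_d(\tilde\xi^i)$ for every $i\notin\mathcal C_N$.

Both properties underlie the original result. The discrete-time theorem quoted in [2] is proved in [3] for a compression set of an algorithm with the *preference* property [3, Assumption 2]. Preference says that a compression set remains one when a sample outside it is deleted, and repeated deletion gives (a). Property (b) is the exit test of [2, Algorithm 2], which supplies the set used in the guarantee [2, Section IV-B]. We return to this procedure in Section IV.

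### B. The Continuous-Time Guarantee

Fix $\beta\in(0,1)$. As in [2], set $\varepsilon(N,\beta,N)=1$, and for $k<N$ let $\varepsilon(k,\beta,N)$ be the solution in $[k/N,1)$ of

$$
\frac{\beta}{2N}\sum_{m=k}^{N-1}a_m+\frac{\beta}{6N}\sum_{m=N+1}^{4N}a_m=1,
\qquad
a_m:=\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{m-N}.\tag{3}
$$

**Theorem 1 (Continuous-Time Guarantees, cf. [2, Theorem 2]).** Under Assumptions 1 and 2, with $d$ given by (2),

$$
\mathbb P^N\big\{V(B_N)\le\varepsilon(C_N,\beta,N)\big\}\ \ge\ 1-\frac{\beta}{2-\beta}\ \ge\ 1-\beta .
$$

The complete proof is in the Appendix and uses nothing from the next two sections.

## IV. Certificate Synthesis

### A. The Synthesis Procedure

The procedure of [2] trains a parametrised function $B_\theta$ with the loss $L(\theta,\tilde\xi)=l^s(\theta)+l^\Delta(\theta,\tilde\xi)$. The term $l^s\ge0$ does not depend on the data, and vanishes only if $B_\theta\models\psi^s$. The term $l^\Delta$ is the left side of (1) minus $\gamma(B_\theta)$. Here we follow [2] in treating evaluations over $X_I$ and $X_U$ as exact, although in practice they are made on grids.

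The outer loop [2, Algorithm 2] starts from a fixed $\theta$, with all samples in a working set $\mathcal D$. It exits if $l^s(\theta)=0$ and $l^\Delta\le-d$ on $\mathcal D$. Otherwise it calls the inner routine, removes from $\mathcal D$ the samples which that routine selects, and repeats.

The inner routine [2, Algorithm 1] starts with an empty selection $\mathcal C$ and takes data-independent steps while $l^s(\theta)>0$. It then iterates three operations.

1. *Select.* Add to $\mathcal C$ the eligible sample of $\mathcal D$ with the largest loss, if there is one. At first every sample is eligible. Later, a sample is eligible if its loss is at least that of the worst sample in $\mathcal C$, and its subgradient is nonzero and has nonpositive inner product with the subgradient of that worst sample.
2. *Update.* Take a subgradient step for the newly selected sample or, if there is none, for the worst sample in $\mathcal C$.
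3. *Monitor.* Update the running minimum of $\max_{i\in\mathcal D}L(\theta,\tilde\xi^i)$, and stop if it has changed by at most a tolerance $\eta$.

We break ties by the smallest index.

### B. Compression Computation

Let $\mathcal S$ be the set of all samples selected during a run, and $\mathcal R$ the set of all maximisers found in operation 3.

**Proposition 1 (Validity of the Compression Set).** Suppose that $d>0$ and the procedure terminates. Then Assumption 2 holds with $\mathcal C_N=\mathcal S\cup\mathcal R$. If operation 3 maximises over $\mathcal C$ instead of $\mathcal D$, it holds with $\mathcal C_N=\mathcal S$.

*Proof.* Property (b) is the exit test. For (a), run the procedure side by side on $[N]$ and on $J\supseteq\mathcal C_N$. We show by induction that the runs have the same $\theta$, selection and running minimum, with working sets $\mathcal D$ and $\mathcal D\cap J$.

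Every maximiser used in operations 1–3 of the full run lies in $J$, so the smaller run finds the same one. If $\mathcal D$ has no eligible sample, neither does $\mathcal D\cap J$.

It remains to compare the exit tests. If the full run exits, or continues because $l^s(\theta)>0$, the smaller run does likewise. Otherwise $l^s(\theta)=0$ and the worst sample in $\mathcal D$ has $l^\Delta>-d$. This sample is the next to be selected, so it lies in $J$ and the smaller run also continues. $\square$

**Remark 1.** The pseudocode in [2] monitors the loss over $\mathcal D$ but returns only $\mathcal S$, which is then taken to be a compression set in the sense of [3]. If $\mathcal S$ satisfies (a), Theorem 1 applies to it unchanged. This is not automatic, as the next section shows.

## V. Example and Comparison

### A. The Role of the Stopping Test

We show that the bound can be false if $\mathcal R$ is ignored. The example uses a smooth family other than a neural network, which [2] permits.

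Let $Y\subset\mathbb R$ be a union of $2N$ disjoint closed intervals of equal length, and let $Y_1,\dots,Y_r$ list the unions of $N$ of them. Take $X=[0,2]\times Y$, $f=(1,0)$, $T=1$ and $X_U=\{2\}\times Y$, with initial states uniform on $X_I=\{0\}\times Y$. For $\theta\in\mathbb R$, put

$$
B_\theta(x)=\chi(x_1)\,x_1\big(1+\ell(\theta,x_2)\big)+1-\chi(x_1),
$$

where $\chi$ is smooth, equals $1$ on $[0,1]$, and vanishes at $2$. Then $B_\theta=0$ on $X_I$ and $B_\theta=1$ on $X_U$. With the margin in the state loss of [2] at most $1$, we have $l^s=0$ and $L(\theta,\tilde\xi)=\ell(\theta,x_2)$.

Choose $\ell$ smooth, with $\partial_\theta\ell=-1$ at integer $\theta$, with $\ell(1,\cdot)=2r+1$, and with

$$
\ell(\theta,y)=\begin{cases}2r+2-\theta,&y\in Y_j,\\-1,&y\in Y\setminus Y_j,\end{cases}
\qquad\theta\in\{2j,2j+1\},\quad 1\le j\le r.
$$

Start at $\theta=1$ with running minimum $2r+1$, unit step size and $\eta=1/2$. Take $\bar t$ small enough that $d<1$ for $\theta=1,\dots,2r+1$.

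All subgradients agree, so only one sample is selected and $\theta$ increases by one at each step. Some $Y_j$ contains no sample; take the first such $j$. The running minimum falls by at least one at each step until it reaches $-1$ at $\theta=2j$, and the procedure exits at $\theta=2j+1$. The resulting certificate fails on all of $Y_j$.

Thus $|\mathcal S|=1$ and $V(B_N)=1/2$ for every sample. However, $\varepsilon(1,\beta,N)\to0$ as $N\to\infty$, because the term $m=1$ of (3) gives $(1-\varepsilon)^{N-1}\ge\beta/(2N^2)$.

### B. Comparison with Earlier Proofs

The proof in [6] splits the bad event according to compression size, and uses exchangeability to express the pieces through an array of probabilities $p_{k,m}$. It establishes one inequality along the rows and another along the columns, combines them, and treats distributions with atoms separately. To obtain the guarantee of [2] from it, one must still relate violations to changes of compression, compare its risk level with (3), and handle discretisation.

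In our proof, one random variable of mean at most one replaces the array and both inequalities. There is no symmetry reduction, no special case for atoms, and no probability of change of compression. The discrete-time theorem also disappears, because the discretisation estimate is applied to the training trajectories rather than to the unseen one.

The saving does not come from proving less, since the same argument gives the bound proved in [6]. There, a map $c$ selects a sub-multiset of its input and satisfies $c(U')=c(U)$ whenever $c(U)\subseteq U'\subseteq U$. Let $B_J$ be the compression of subsample $J$, and say that it certifies $z$ if $c(B_J\cup\{z\})=B_J$. Then (a) and the conclusion of Step 1 below hold by hypothesis. At the risk level of [6], defined by $\frac\beta N\sum_{m=k}^{N-1}a_m=1$, inequality (5) reads $W\ge1/\beta$, and Markov's inequality finishes the proof.

## VI. Conclusion

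For a stable, feasible compression set, the continuous-time guarantee of [2] follows from averaging hold-out tests. The two factors of $a_m$ have direct meanings for $m<N$. The ratio $\binom mk/\binom Nk$ is the fraction of $m$-element subsamples that contain the compression set. The factor $(1-\varepsilon)^{m-N}$ is the reciprocal of the probability that a certificate of risk $\varepsilon$ passes $N-m$ independent tests.

## Appendix: Proof of Theorem 1

**Step 1: $B_N$ certifies $\xi^i$ for every $i\notin\mathcal C_N$.** Write $B=B_N$, and along $\xi^i$ let $g(t)=\frac{\mathrm d}{\mathrm dt}B(x(t))=\nabla B(x(t))\cdot f(x(t))$. By the mean value theorem, the $j$th quotient in (1) equals $g(s)$ for some $s\in(t_{j-1},t_j)$. For $t\in[t_{j-1},t_j]$, Assumption 1 gives

$$
g(t)-g(s)\le(\mathcal M_B\mathcal L_f+\mathcal M_f\mathcal L_B)\,\|x(t)-x(s)\|\le d\,\frac{|t-s|}{\bar t}\le d,
$$

and the last inequality is strict if $d>0$. By Assumption 2(b), $g(t)<\gamma(B)$ on $[0,T]$ and $B\models\psi^s$.

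**Step 2: An average of hold-out tests.** For each $J\subsetneq[N]$, define

$$
E_J=\begin{cases}(1-V(B_J))^{|J|-N},&\text{if $B_J$ certifies $\xi^i$ for all }i\notin J,\\[2pt]0,&\text{otherwise.}\end{cases}
$$

The trajectories outside $J$ are independent of those in $J$. Given the latter, the first case therefore has probability $(1-V(B_J))^{N-|J|}$, and so $\mathbb E[E_J]\le1$. (If $V(B_J)=1$, the first case has value $+\infty$ and conditional probability zero.) Hence

$$
W=\frac1N\sum_{m=0}^{N-1}\binom Nm^{-1}\sum_{|J|=m}E_J
\qquad\text{satisfies}\qquad\mathbb E[W]\le1.\tag{4}
$$

**Step 3: A large risk makes $W$ large.** Suppose that $V(B_N)>\varepsilon$, where $\varepsilon=\varepsilon(k,\beta,N)$ and $k=C_N$. In particular, $k<N$.

If $\mathcal C_N\subseteq J\subsetneq[N]$, then $B_J=B_N$ by Assumption 2(a), so $E_J\ge(1-\varepsilon)^{|J|-N}$ by Step 1. For $m\ge k$, the fraction of $m$-element subsets of $[N]$ that contain $\mathcal C_N$ is $\binom{N-k}{m-k}/\binom Nm=\binom mk/\binom Nk$. Therefore

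$$
W\ge\frac1N\sum_{m=k}^{N-1}a_m.\tag{5}
$$

Each of the $3N$ terms in the second sum of (3) is at most $1$. Indeed, $a_N=1$, and for $m>N$ we have $a_m/a_{m-1}=(1-\varepsilon)/(1-k/m)\le1$, since $\varepsilon\ge k/N$. Thus (3) and (5) give

$$
1\le\frac\beta2\,W+\frac\beta2 .
$$

By (4) and Markov's inequality,

$$
\mathbb P^N\big\{V(B_N)>\varepsilon(C_N,\beta,N)\big\}\le\mathbb P^N\Big\{W\ge\frac{2-\beta}{\beta}\Big\}\le\frac{\beta}{2-\beta}\le\beta.\qquad\square
$$

## References

[1] S. Prajna and A. Jadbabaie, "Safety verification of hybrid systems using barrier certificates," in *HSCC*, pp. 477–492, 2004.

[2] L. Rickard, A. Abate, and K. Margellos, "Continuous-time data-driven barrier certificate synthesis," arXiv:2503.13392, 2025.

[3] L. Rickard, A. Abate, and K. Margellos, "Data-driven certificate synthesis," *Automatica*, vol. 185, 112798, 2026. Numbering follows the preprint "Data-driven neural certificate synthesis," arXiv:2502.05510.

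[4] M. C. Campi and S. Garatti, "Compression, generalization and learning," *J. Mach. Learn. Res.*, vol. 24, no. 339, pp. 1–74, 2023.

[5] G. O. Berger, "Improved compression bounds for scenario decision making," arXiv:2501.08884, 2025.

[6] D. Paccagnan and M. Tirlea, "Preferent compression bounds are tight," arXiv:2609.36030, 2026.

[7] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *COLT*, 2020.

[8] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[9] V. Vovk and R. Wang, "E-values: Calibration, combination and applications," *Ann. Statist.*, vol. 49, no. 3, pp. 1736–1754, 2021.

[10] L. Wasserman, A. Ramdas, and S. Balakrishnan, "Universal inference," *Proc. Natl. Acad. Sci. USA*, vol. 117, no. 29, pp. 16880–16890, 2020.
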